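# Jointly Convex Entropic Distances on Cones of Nonnegative Forms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Omega=-\Omega$ be a closed semialgebraic cone in $\mathbb R^n$. We prove that the cone of quadratic forms nonnegative on $\Omega$ carries a $C^2$ Legendre kernel with jointly convex Bregman distance if and only if $\Omega$ is a finite union of polyhedral cones. Hence copositive cones of every order carry such a kernel. The cones of nonnegative forms and of sums of squares (degree at least four, at least two variables) do not, nor do the cones of positive maps between matrix algebras of order at least two. When the kernel exists, an anchored inexact proximal algorithm converges in value under a summability condition on the errors, even if all solutions lie on the boundary.

**Keywords:** Convex optimization, Bregman distance, joint convexity, copositive cone.

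## 1. Introduction

Let $S$ be a nonempty open convex set and $f$ a proper, lower semicontinuous convex function. We are interested in the problem

$$(P):\quad \min\{f(x),\ x\in\overline S\}.$$

Auslender [1] studied Euclidean proximal steps computed up to an error in value. Eckstein [9] and Chen and Teboulle [8] studied exact steps for the entropic distance

$$D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$

Kabbadj [13] joined the two in the scheme

$$x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\};$$

see [20] for other error criteria. His theorem on the convergence of the iterates requires a strongly convex $C^2$ kernel $h$ on $S$, with surjective gradient and with $D_h$ jointly convex. Joint convexity also makes the entropic approximation $\inf_x\{f(x)+\lambda^{-1}D_h(x,\cdot)\}$ convex, and it underlies the alternating methods of [3].

Bauschke and Borwein [2] gave a criterion for a given kernel to have this property, and Pitrik and Virosztek [17] treated trace functions. The standard examples are the energy, the Shannon entropy and the von Neumann entropy (Lindblad [14]). Through affine substitutions they cover spectrahedra. We ask which other constraint sets carry such a kernel.

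We answer this for the cones

$$S_\Omega=\{X\in\mathrm{Sym}_n:\ v^TXv>0\ \text{ for all } v\in\Omega\setminus\{0\}\},$$

where $\Omega=-\Omega$ is a closed semialgebraic cone, not necessarily convex. These are the cones of copositive and polynomial optimization [6, 19]. Theorem 5.1 states that a kernel exists exactly when $\Omega$ is a finite union of polyhedral cones.

The existence part (Section 3) includes the copositive cone. Membership in this cone is co-NP-complete [15], and from order five on it is not even a projection of a spectrahedron [5]. Our construction is an induction on the order and does not use Lindblad's theorem. The nonexistence part (Section 4) shows that one curved arc in $\Omega$ excludes every kernel. Section 6 returns to the algorithm.

We write $\mathbb H_n$ for the Hermitian matrices of order $n$, $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Frobenius norm, and $\|Y\|_\rho=\|Y\rho^{1/2}\|$ for $\rho\succeq0$. The set of cluster points of $\{x^k\}$ is $\mathrm{Adh}\{x^k\}$.

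## 2. Preliminaries

For $h$ of class $C^2$, respectively $C^4$, on $S$, we put

$$Q_h(x,u)=\langle\nabla^2h(x)u,u\rangle,\qquad R_h(x;u,v,z)=\partial_s^2\partial_t^2\,h(x+su+tv+stz)\big|_{s=t=0}.$$

A convex $h$ is *steep* at $x\in\partial S$ if $\int_0^1Q_h(x+te,e)\,dt=\infty$ whenever $x+e\in S$. Legendre functions of class $C^2$ are steep at every boundary point [18, Lemma 26.2]. If $h$ is continuous on $\overline S$, one direction $e$ suffices, and steepness means $\partial h(x)=\emptyset$ [18, Theorem 23.3].

We shall use three hypotheses:

$J_1$: $h$ is continuous on $\overline S$ and of class $C^2$ on $S$.

$J_2$: $D_h$ is jointly convex on $S\times S$.

$J_3$: $h$ is steep at every point of $\partial S$.

**Definition 2.1.** A function satisfying $J_1$, $J_2$ and $J_3$ is an *entropy* of $S$.

If $h$ is an entropy, so is $h+\frac12\|\cdot\|^2$. The latter is strongly convex, and its gradient is onto by $J_3$. If $L$ is an affine map whose range meets $S$, then $h\circ L$ is an entropy of $L^{-1}(S)$. For surjective $L$, it follows that $S$ has an entropy if and only if $L^{-1}(S)$ has one.

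Part (a) below is a form of the criterion in [2].

**Lemma 2.2.** *Let $h\in C^2(S)$.*

*(a). $J_2$ holds if and only if $Q_h$ is jointly convex, and then $Q_h\ge0$. For $h\in C^4$, this is equivalent to $R_h\ge0$.*

*(b). If $S$ is a cone, $J_2$ holds, $x,x'\in S$ and $0<\lambda\le1$, then*
$$x'-\lambda x\in\overline S\ \Longrightarrow\ Q_h(x',u)\le\lambda^{-1}Q_h(x,u).\tag{1}$$

*(c). If $h\in C^4$ and $\nabla^2h$ is homogeneous of degree $-1$, then $R_h$ is invariant under*
$$(u,v,z)\mapsto(u-\alpha x,\ v-\beta x,\ z-\alpha v-\beta u+\alpha\beta x)\quad\text{and}\quad(u,v,z)\mapsto(cu,v/c,z).\tag{2}$$

*Proof.* (a). We have $Q_h(x,u)=\lim_{t\to0}2t^{-2}D_h(x+tu,x)$ and $D_h(x,y)=\int_0^1(1-t)Q_h(y+t(x-y),x-y)\,dt$. A convex quadratic form is nonnegative. Finally, $R_h$ is the second derivative of $Q_h$ at $(x,u)$ in the direction $(v,z)$.

(b). For $0<\lambda'<\lambda$, write $(x',u)=\lambda'(x,u/\lambda')+(1-\lambda')(y,0)$ with $y\in S$, and use (a).

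(c). $Q_h$ is homogeneous of degree one, so its Hessian annihilates $(x,u)$. Moreover $R_h$ is symmetric in $u,v$. The second invariance is a rescaling of $s$ and $t$. □

**Lemma 2.3.** *Let $F$ be $C^2$ on an open rectangle, with $|F|\le1$ and $F_{ww}$ convex for every direction $w$. On each compact subrectangle, the $C^{2,1}$ norm of $F$ has a bound independent of $F$.*

*Proof.* By convexity,
$$F(x+tw)+F(x-tw)-2F(x)=\int_{-t}^t(t-|s|)F_{ww}(x+sw)\,ds\ge t^2F_{ww}(x).$$
This bounds $F_{ww}$ from above on compact sets. The equality bounds it from below at some point near the centre. A convex function with these two bounds is locally bounded and locally Lipschitz, with uniform constants. We conclude by polarization. □

## 3. Construction of an Entropy

In this section, the constants in $\lesssim$, $\asymp$ and $O(1)$ depend only on $n$. We work over $\mathbb C$, which is needed in Lemma 3.3, and return to real matrices at the end.

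For $X=\begin{pmatrix}A&B^*\\B&C\end{pmatrix}\in\mathbb H_n$, with $A$ scalar, put
$$f_X(b)=A+2\,\mathrm{Re}\,b^*B+b^*Cb,\qquad K_n=\{X:\ f_X(b)>0\text{ for all } b\in\mathbb C^{n-1},\ |b|\le3\}.$$
When $C\succ0$, put
$$m=-C^{-1}B,\qquad\sigma=A-B^*C^{-1}B,\qquad\mu=1/\mathrm{tr}\,C^{-1},$$
so that $f_X(b)=\sigma+(b-m)^*C(b-m)$.

The induction carries a lower bound for $R_h$. Let $X\succ0$, and let $\hat u$ be the matrix of the Hermitian form $u$ in an $X$-orthonormal basis. Put $\pi=\hat I/\mathrm{tr}\,\hat I$, $\bar u=\hat u-\mathrm{tr}(\pi\hat u)I$, and
$$\mathcal E(X;u,v,z)=\frac1{\mathrm{tr}X^{-1}}\Big(\|\hat z-\hat v\hat u\|^2+\|\bar u\|_\pi^2\|\bar v\|_\pi^2+\|\bar v\bar u\|_\pi^2\Big).$$
This quantity is invariant under (2). Expanding the traces shows that it is a polynomial in the entries, divided by a power of $\det X\cdot\mathrm{tr}(\mathrm{adj}X)$.

We shall prove the following statement for every $n$.

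$(I_n)$: There are $c_n>0$ and a function $h_n$, continuous on $\overline{K_n}$ and smooth on $K_n$, with Hessian homogeneous of degree $-1$, such that:

(1). $R_{h_n}\ge0$ on $K_n$.

(2). $R_{h_n}\ge\mathcal E$ on $G_n=\{X\succ0:\ |m|<1,\ \sigma<c_n\mu\}$.

(3). $h_n$ is steep at each $X\succeq0$ such that $f_X$ has a zero with $|b|<1$.

For $n=1$ we take $G_1=K_1=(0,\infty)$ and $h_1=A\log A$, for which $R_{h_1}=2\mathcal E$. From now on $n\ge2$ and $(I_{n-1})$ is assumed.

**Lemma 3.1.** *Let $g^*Xg=\mathrm{diag}(\lambda_j)\succ0$, with $\|g\|,\|g^{-1}\|\lesssim1$ and $\lambda_1\lesssim\lambda_j$. In the basis $\lambda_j^{-1/2}ge_j$, the value of $\mathcal E$ changes by a bounded factor if we replace $1/\mathrm{tr}X^{-1}$ by $\lambda_1$, $\pi$ by $\mathrm{diag}(\lambda_1/\lambda_j)$, and $\bar u,\bar v$ by $\hat u-\hat u_{11}I$, $\hat v-\hat v_{11}I$.*

*Proof.* The matrix $\hat I$ is comparable with $\mathrm{diag}(1/\lambda_j)$ in the semidefinite order. The two versions of $\bar u$ differ by a scalar that is $\lesssim\|\bar u\|_\pi$ for either version, and likewise for $\bar v$. Hence $\|\bar v\bar u\|_\pi$ changes by $O(\|\bar u\|_\pi\|\bar v\|_\pi)$. □

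Let $\mathcal T$ be the space of complex $n\times(n-1)$ matrices $T=\begin{pmatrix}\tau&0\\b_0&\Lambda\end{pmatrix}$, with $\tau$ scalar. Let $\mathcal T_0$ be the subset where $|\tau-1|\le0.1$, $|b_0|\le2.2$ and $\Lambda$ has operator norm at most $0.1$. Since $f_{T^*XT}(b)=|\tau|^2f_X((b_0+\Lambda b)/\tau)$, each $T\in\mathcal T_0$ sends $K_n$ into $K_{n-1}$. Define
$$H(X)=\int_{\mathcal T_0}h_{n-1}(T^*XT)\,dT.$$
Then $H$ is continuous on $\overline{K_n}$ and smooth on $K_n$, and $R_H\ge0$.

For a small $\epsilon=\epsilon(n)$, fixed in the next lemma, let
$$Z=\{X\succ0:\ |m|\le2,\ \sigma\le\epsilon\mu\}.$$
For $X\in Z$ choose $g=\begin{pmatrix}1&0\\m&U\end{pmatrix}$, with $U$ unitary, such that
$$g^*Xg=\mathrm{diag}(\sigma,\lambda_2,\dots,\lambda_n),\qquad\mu\le\lambda_2\le\dots\le\lambda_n,\qquad\mu\asymp\lambda_2 .$$
We abbreviate $\mathcal E[T]=\mathcal E(T^*XT;T^*uT,T^*vT,T^*zT)$.

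**Lemma 3.2.** *Let $X\in Z$, $|\tau|\le1$, and $T_\tau=g\,(\tau e_1+e_2,e_3,\dots,e_n)$. Then $\mathcal E[T_\tau]\lesssim R_H(X;u,v,z)$.*

*Proof.* Let $T=gT'$, where $T'$ ranges over the ball of radius $\epsilon$ in $\mathcal T$ centred at $(e_1,e_3/20,\dots,e_n/20)$. Multiplication by $g$ preserves $\mathcal T$ and its measure. For small $\epsilon$ we have $T\in\mathcal T_0$ and $Y=T^*XT\succ0$.

We claim that $Y\in G_{n-1}$. This is clear if $n=2$. Otherwise $\mu(Y)\gtrsim\lambda_3$, and some $b=O(\epsilon)$ satisfies $T'(1,b)=(O(1),O(\epsilon),0,\dots,0)$. Thus
$$\sigma(Y)+\mu(Y)|b-m(Y)|^2\le f_Y(b)\lesssim\sigma+\epsilon^2\lambda_2\lesssim\epsilon\,\mu(Y),$$
with constants independent of $\epsilon$. Fixing $\epsilon$ small proves the claim. Hence $R_H$ dominates the integral of $\mathcal E[gT']$ over the ball.

Write $\mathcal E[gT']=P(T')/\Delta(T')$, where $P$ is a polynomial of bounded degree and $\Delta$ is a power of $\det Y\cdot\mathrm{tr}(\mathrm{adj}Y)$. For bounded $T'$, the ordered eigenvalues of $Y$ are $\lesssim\lambda_2,\dots,\lambda_n$, and at $T_\tau$ they are comparable with these numbers. So on the ball, $\Delta\lesssim\Delta(g^{-1}T_\tau)$. By the equivalence of norms on polynomials, $P(g^{-1}T_\tau)$ is at most a constant times the integral of $|P|$ over the ball. The lemma follows. □

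Call $(X;u,v,z)$ *normalized* if $X\in Z$, $\lambda_2=1$, $R_H\le1$, and the forms $u,v$ vanish at $ge_2$. We then express $u,v,z$ in the basis $ge_1,\ \lambda_j^{-1/2}ge_j$ ($j\ge2$), in which $X=\mathrm{diag}(\sigma,I)$ and $u_{22}=v_{22}=0$. The blocks of $u$ are denoted by $u_A,u_B,u_C$, and we put $\rho=\mathrm{diag}(1/\lambda_2,\dots,1/\lambda_n)$.

**Lemma 3.3.** *For normalized data, after replacing $(u,v)$ by a suitable $(cu,v/c)$, the following are $O(1)$:*

*(a). $u_A,\ v_A,\ z_A,\ u_B,\ v_B,\ z_B,\ u_Cv_B,\ v_Cu_B$;*

*(b). $z_C-u_Cv_C$ and $z_C-v_Cu_C$;*

*(c). the norms $\|\cdot\|_\rho$ of $u_C,\ v_C,\ z_C,\ u_Cv_C,\ v_Cu_C$.*

*Proof.* The restriction of $u$ to the range of $T_\tau$ has the blocks
$$u^\circ=u_{22}+\tau u_{21}+\bar\tau u_{12}+|\tau|^2u_{11},\qquad\mathbf u=(u_{j2}+\tau u_{j1})_{j\ge3},\qquad u'=(u_{jk})_{j,k\ge3}.$$
The restriction of $X$ is $\mathrm{diag}(d,I)$, with $d=1+\sigma|\tau|^2\in[1,2]$. Let $\rho'=\mathrm{diag}(1/\lambda_j)_{j\ge3}$. By Lemmas 3.1 and 3.2, the following are $O(1)$ for $|\tau|\le1$:
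$$z^\circ-u^\circ v^\circ/d-\mathbf v^*\mathbf u,\qquad\mathbf z-v'\mathbf u-u^\circ\mathbf v/d,\qquad\mathbf z-u'\mathbf v-v^\circ\mathbf u/d,\tag{3}$$
$$\big(|\mathbf u|+\|du'-u^\circ I\|_{\rho'}\big)\big(|\mathbf v|+\|dv'-v^\circ I\|_{\rho'}\big),\tag{4}$$
$$(dv'-v^\circ I)\mathbf u,\qquad\|d\,\mathbf v\mathbf u^*+(dv'-v^\circ I)(du'-u^\circ I)\|_{\rho'}.\tag{5}$$

Let $[\cdot]$ be the supremum norm on the disc. For vector polynomials in $\tau,\bar\tau$ of bounded degree, $[P]$ is comparable with the largest coefficient, and $[P][P']\lesssim\sup|P||P'|$. Since $u^\circ$ and $v^\circ$ vanish at $\tau=0$, (4) gives
$$([\mathbf u]+\|u'\|_{\rho'})([\mathbf v]+\|v'\|_{\rho'})=O(1).$$

By (3), $dz^\circ-u^\circ v^\circ=O(1)$. Its coefficients of $1,\tau,\tau^2,|\tau|^2$ are
$$z_{22},\qquad z_{21},\qquad-u_{21}v_{21},\qquad z_{11}+\sigma z_{22}-2\,\mathrm{Re}(u_{21}v_{12}).$$
So $z^\circ=O(1)$, and therefore $[u^\circ][v^\circ]=O(1)$.

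The vector $\mathbf a=\mathbf z-v'\mathbf u$ is holomorphic in $\tau$. Separating the powers of $\bar\tau$ in $d\mathbf a-u^\circ\mathbf v=O(1)$ gives
$$\mathbf a-\tau u_{21}\mathbf v=O(1),\qquad\sigma\tau\mathbf a-(u_{12}+\tau u_{11})\mathbf v=O(1).$$
Hence $(u_{12}+\tau u_{11}-\sigma\tau^2u_{21})\mathbf v=O(1)$, that is, $[u^\circ][\mathbf v]=O(1)$. Symmetrically $[v^\circ][\mathbf u]=O(1)$. Now (5) and (3) bound $v'\mathbf u$, $\mathbf z$ and $u'\mathbf v$ in turn.

The second expression in (5) at $\tau=0$ bounds $\|v'u'\|_{\rho'}$. For general $\tau$ it then bounds $\|v^\circ u'+u^\circ v'\|_{\rho'}$. So the numbers $[v^\circ]\|u'\|_{\rho'}$ and $[u^\circ]\|v'\|_{\rho'}$ have a bounded difference. Their product is bounded, so both are bounded. Altogether,
$$([u^\circ]+[\mathbf u]+\|u'\|_{\rho'})([v^\circ]+[\mathbf v]+\|v'\|_{\rho'})=O(1).$$
Choose $c$ so that both factors are $O(1)$. This gives (a) and the first two bounds in (c). The bound on $\mathcal E[T_0]$ controls $z_C-v_Cu_C$ and $\|v_Cu_C\|_\rho$. The others follow by taking adjoints and differences. □

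We now evaluate functions of $X$ along $X+su+tv+stz$, for data as in Lemma 3.3. Subscripts $s,t$ denote derivatives. A function of $(s,t)$ is *tame* if its Taylor coefficients of bidegree at most $(2,2)$ are $O(1)$. A fixed smooth function of tame functions is tame, provided their values at the origin stay in a compact part of its domain.

A function $N(t)$ has the *Glaeser property* (after [10]) if, at $t=0$,
$$N\ge0,\qquad N,N',N''=O(1),\qquad|N'|\lesssim\sqrt N,\qquad N''\ge-O(\sqrt N).$$
This property is stable under sums and products. It holds if $N\ge0$ on $[-1,1]$ with bounded $C^4$ norm: expand $N(\pm t)\ge0$ at $t\asymp N(0)^{1/2}$, and $N(t)+N(-t)\ge0$ at $t\asymp N(0)^{1/4}$. It therefore holds for a fixed, everywhere defined, smooth nonnegative function of arguments with bounded 2-jets, as one sees by replacing the arguments by their Taylor polynomials.

**Lemma 3.4.** *(a). The functions $C^{-1},m,\sigma,\mu$ are tame.*

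*(b). Let $b=\kappa m+C^{-1}\xi$, with $\kappa\in\{0,1\}$ and $\xi$ tame. Then $(b_s^*Cb_s)(0,t)$ has the Glaeser property. The same holds with $s,t$ exchanged.*

*Proof.* In this proof $u,v,z$ stand for $u_C,v_C,z_C$. Put $W=U\rho^{1/2}$, $\mathsf B=su_B+tv_B+stz_B$ and $\mathsf C=I+su+tv+stz$. Then
$$C^{-1}=W\mathsf C^{-1}W^*,\qquad m=m(X)-W\mathsf C^{-1}\mathsf B,$$
$$\sigma=\sigma(X)+su_A+tv_A+stz_A-\mathsf B^*\mathsf C^{-1}\mathsf B.$$

(a). Expand $\mathsf C^{-1}$. Each coefficient is a sum of words in $u,v,z$, closed at each end by one of $\rho^{1/2},u_B,v_B,z_B$. By Lemma 3.3, every half-word (letters followed by one end) of bidegree at most $(1,1)$ is bounded. So are $\Theta=z-uv$ and $uv-vu$.

Replace $z$ by $uv+\Theta$ and commute letters. A term containing $\Theta$ or a commutator is bounded, because what remains has bidegree at most $(1,1)$. In any other term, the letters can be ordered so that it splits into two half-words of bidegree at most $(1,1)$. Finally, $\mu$ is tame because $1\le\mathrm{tr}\rho\le n$.

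(b). Put $\eta=W^*\xi-\kappa\mathsf B$. At $s=0$ we have $b_s^*Cb_s=w^*(I+tv)^{-1}w$, where
$$w=\eta_s-(u+tz)(I+tv)^{-1}\eta=\eta_s-(u+t\Theta-t^2\Theta v)\eta+O(t^3).$$
Write $w=w_0+tw_1+t^2w_2+\cdots$. The half-word bounds show that $w_0,w_1,w_2$ and $vw_0$ are bounded. The claim follows from the expansion
$$|w_0|^2+t\,\mathrm{Re}\,w_0^*(2w_1-vw_0)+t^2\big(|w_1-vw_0|^2+2\,\mathrm{Re}\,w_0^*w_2\big)+\cdots.$$
The bounds of Lemma 3.3 are symmetric in $u,v$, so $s$ and $t$ may be exchanged. □

Fix a smooth convex $\chi\ge0$ on $\mathbb C^{n-1}$ whose zero set is the closed unit ball. For $C\succ0$ define
$$\delta(X)=\min_b\{f_X(b)+\mu\chi(b)\}.$$
Put $\theta=\mu C^{-1}$, a matrix of trace one. The minimizer solves $b=m-\frac12\theta\nabla\chi(b)$. For every $\theta\succeq0$ this equation has a unique solution, found by minimizing $|x|^2+\chi(m+\theta^{1/2}x)$. The solution is smooth in $(m,\theta)$, even at singular $\theta$, because $I+\frac12\theta\nabla^2\chi$ is invertible. Thus
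$$\delta=\sigma+\mu\,\psi(m,\theta),\qquad\psi=\chi(b)+\tfrac14\nabla\chi(b)^*\theta\nabla\chi(b),$$
where $\psi\ge0$ is smooth and vanishes exactly when $|m|\le1$. In particular $b$ and $\delta$ are tame.

Choose $c_n>0$ with $2c_n<\epsilon$ and $2c_n<\min\{\psi:\ 3/2\le|m|\le2,\ \theta\succeq0,\ \mathrm{tr}\,\theta=1\}$. Let $\zeta$ be smooth, equal to $1$ on $(-\infty,c_n]$ and to $0$ on $[2c_n,\infty)$. On $K_n$ put
$$F=\zeta(\delta/\mu)\,\delta\log(\delta/\mu)\ \text{ if } C\succ0\text{ and }|m|<2,\qquad F=0\ \text{ otherwise}.$$
In the first case $\sigma=f_X(m)>0$. The function $F$ vanishes outside $\{X\succ0:|m|\le3/2,\ \sigma\le2c_n\mu\}\subset Z$. This set is closed in $K_n$: along a sequence converging in $K_n$, $\sigma$, and hence $\mu$, stays away from zero. So $F$ is smooth on $K_n$ and homogeneous of degree one. Since $|F|\lesssim\mu$, it extends continuously to $\overline{K_n}$.

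**Lemma 3.5.** *For normalized data, $R_F\ge-O(1)$. If moreover $X\in G_n$, then $R_F\ge c\,\mathcal E-O(1)$, with $c=c(n)>0$.*

*Proof.* Rescale $u,v$ as in Lemma 3.3. If $\delta/\mu\ge c_n$, then $F$ is tame and $X\notin G_n$. Otherwise $\delta<1$, and $F$ differs from $\delta\log\delta-\delta$ by a tame function.

Put $N(t)=-\delta_{ss}(0,t)$ and $\tilde N(s)=-\delta_{tt}(s,0)$. The minimum of $\mathrm{tr}(\vartheta C\vartheta)$ over Hermitian $\vartheta$ of trace one equals $\mu$ and is attained at $\theta$. The matrix $X+su+tv+stz$ is affine in $s$. Differentiating this minimum and the one defining $\delta$ twice, we obtain
$$N=2\chi(b)\,\mathrm{tr}(\theta_sC\theta_s)+2b_s^*Cb_s+\mu\,\nabla^2\chi(b)[b_s,b_s].$$
Lemma 3.4(b) applies to $b$ and to the columns of $\theta$. So $N$, and likewise $\tilde N$, has the Glaeser property.

At the origin, put $\alpha=\delta_s/\delta$, $\beta=\delta_t/\delta$ and $L=-\log\delta$. The chain rule gives
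$$\partial_s^2\partial_t^2(\delta\log\delta-\delta)=\frac2\delta(\delta_{st}-\delta\alpha\beta)^2+(\beta^2N-2\beta N')+(\alpha^2\tilde N-2\alpha\tilde N')+\frac{N\tilde N}\delta+LN''.$$
We have $2|\beta N'|\le\frac12\beta^2N+O(1)$, and similarly for $\alpha\tilde N'$. Since $N''=\tilde N''$, Young's inequality gives
$$LN''\ge-O(L)(N\tilde N)^{1/4}\ge-\frac{N\tilde N}{2\delta}-O\big((L^4\delta)^{1/3}\big).$$
Therefore $R_F\ge\frac12\mathcal P-O(1)$, where
$$\mathcal P=(\delta_{st}-\delta\alpha\beta)^2/\delta+\beta^2N+\alpha^2\tilde N+N\tilde N/\delta\ge0.$$

Now let $X\in G_n$. Then $\delta=\sigma$ near $X$, so
$$\sigma\alpha=u_A,\quad\sigma\beta=v_A,\quad N=2|u_B|^2,\quad\tilde N=2|v_B|^2,\quad\delta_{st}=z_A-2\,\mathrm{Re}\,v_B^*u_B.$$
These are all $O(1)$, and hence $\Gamma:=\sigma^2(1+\alpha^2)(1+\beta^2)\lesssim1+\mathcal P$. Use Lemma 3.1 with $\pi=\mathrm{diag}(1,\sigma\rho)$ and
$$\bar u=\hat u-\alpha I=\begin{pmatrix}0&u_B^*/\sqrt\sigma\\u_B/\sqrt\sigma&u_C-\alpha I\end{pmatrix}.$$
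Block multiplication and Lemma 3.3 give
$$\sigma\|\hat z-\hat v\hat u\|^2\lesssim|z_A-\sigma\alpha\beta-v_B^*u_B|^2/\sigma+\alpha^2\tilde N+\beta^2N+N\tilde N/\sigma+1,$$
$$\sigma\|\bar u\|_\pi^2\|\bar v\|_\pi^2\lesssim\sigma\big(N/\sigma+\sigma(1+\alpha^2)\big)\big(\tilde N/\sigma+\sigma(1+\beta^2)\big),$$
$$\sigma\|\bar v\bar u\|_\pi^2\lesssim N\tilde N/\sigma+\beta^2N+\alpha^2\tilde N+\Gamma+1.$$
Each right side is $\lesssim1+\mathcal P$. □

**Proposition 3.6.** *$(I_n)$ holds for every $n$.*

*Proof.* The quantities $R_F,R_H,\mathcal E$ are invariant under (2), homogeneous of degree one in $(X,u,v,z)$, and quadratic in $(v,z)$. Lemma 3.5 therefore gives a constant $M$ with $R_F+MR_H\ge0$ on $Z$, hence on $K_n$, and $R_F+MR_H\ge c\,\mathcal E$ on $G_n$. Put $h_n=(F+MH)/c$.

It remains to prove steepness. Let $X\succeq0$ and $f_X(b)=0$, with $|b|<1$. Define $X'$ by $f_{X'}=f_X+|\cdot-b|^2$. Along $X'+tI$ we have $F=\sigma\log(\sigma/\mu)$ with $\sigma$ of order $t$, so $h_n$ is steep at $X'$. By (1), $Q_{h_n}(X+tI,I)\ge Q_{h_n}(X'+tI,I)$, so $h_n$ is steep at $X$. □

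**Theorem 3.7.** *If $\Omega$ is a finite union of polyhedral cones, then $S_\Omega$ has an entropy, of class $C^\infty$ on $S_\Omega$.*

*Proof.* Let $v\ne0$ be relatively interior to a face, of dimension $k$, of one of the cones. Choose an isomorphism $T$ from $\mathbb R^k$ onto the span of this face, with $Te_1=v$ and $T(1,b)\in\Omega$ for all real $b$ with $|b|\le6$. For real symmetric $Y$,
$$f_Y(b'+ib'')=\tfrac12\big(f_Y(b'+b'')+f_Y(b'-b'')\big).$$
So $X\mapsto T^TXT$ maps $S_\Omega$ into $K_k$, and $h_k(T^TXT)$ satisfies $J_1$ and $J_2$.

Suppose a form $X\in\partial S_\Omega$ vanishes at $T(1,b)$, with $b$ real and $|b|<1$. This zero is a local minimum of a quadratic function, so $T^TXT\succeq0$. Thus $h_k(T^TXT)$ is steep at $X$.

The positive multiples of these vectors $T(1,b)$ form a neighbourhood of $v$ in the span of the face. Countably many such sets cover $\Omega\setminus\{0\}$, and each $X\in\partial S_\Omega$ vanishes somewhere on $\Omega\setminus\{0\}$. Add the corresponding functions, with positive weights so small that the series converges uniformly on bounded subsets of $\overline{S_\Omega}$ and in $C^\infty_{\rm loc}(S_\Omega)$. The sum is an entropy. □

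## 4. The Obstruction

Let $\Omega=-\Omega$ be a closed cone, $S=S_\Omega$, and $E$ an affine hyperplane not containing $0$. We identify quadratic forms with polynomials of degree at most two on $E$.

**Definition 4.1.** A *curved arc* of $\Omega$ is a smooth unit-speed curve $\gamma:[-b_0,b_0]\to\Omega\cap E$ for which there is a smooth function $\varphi$, defined near the curve in $E$, such that
$$\varphi\ge0\text{ on }\Omega,\qquad\varphi\circ\gamma=0,\qquad\omega:=\tfrac12\nabla^2\varphi[\gamma',\gamma']\ne0\text{ along }\gamma.$$

In this section we assume:

(A): $\Omega$ has a curved arc.

(B): $h\in C^2(S)$ satisfies $J_2$ and $J_3$.

We shall reach a contradiction. Steepness will force $h$ to reproduce, on a suitable plane, a singularity of type $|s|^{4/3}$, and joint convexity will forbid it. Positive constants $c,M$ may change from line to line. They depend only on $h$, $\gamma$ and $\varphi$, unless a subscript says otherwise.

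Write a point of $E$ as $\gamma(b)+\xi_b\gamma'(b)+\nu_b$, with $\nu_b\perp\gamma'(b)$. For $0<r\le1$ define the polynomials
$$q_b=|\nu_b|^2,\qquad n_b=q_b+\xi_b^2,\qquad P(b,r)=q_b+r^2\xi_b^2+r^4\in S.$$
With $\mathbf 1$ the constant polynomial, put
$$G(X)=Q_h(X,\mathbf 1),\qquad k(b,r)=r^4G(P(b,r)).$$
For $r'\le r$ we have $P(b,r')\ge(r'/r)^4P(b,r)$. So by (1), $k$ is nondecreasing in $r$, and in particular bounded.

If $|a-b|\le r$, then $|\nu_a|\le|\nu_b|+M(r|\xi_b|+r^2)$ and $|\xi_a|\le|\xi_b|+|\nu_b|+r$. Hence
$$P(a,r)\le MP(b,r)\quad\text{and}\quad k(b,r)\le Mk(a,r)\qquad(|a-b|\le r).\tag{6}$$

**Lemma 4.2.** *For infinitely many integers $i$, with $r=2^{-i^2-i}$, there are $a\in[-b_0/2,b_0/2]$ and $\kappa\ge(i+1)^{-3}$ such that:*

*(a). $k(a,2^ir)=\kappa$.*

*(b). $k(b,R)\ge(1-3/i)\kappa$ whenever $|b-a|\le r$ and $2^{-i-1}r\le R\le1$.*

*Proof.* Put $r_i=2^{-i^2}$, and start with $a_i=0$ at a large index. Let $a_{i+1}$ minimize $k(\cdot,r_{i+1})$ on $|b-a_i|\le r_i/2$. The sequence $k_i=k(a_i,r_i)$ is nonincreasing, and $a_i\to a_*$ with $|a_*-a_i|\le r_i$.

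We have $n_{a_*}\in\partial S$ and $n_{a_*}+R^4\ge P(a_*,R)$. By $J_3$, (1) and (6),
$$\infty=\int_0R^4G(n_{a_*}+R^4)\frac{dR}R\le\int_0k(a_*,R)\frac{dR}R\le M\sum_i i\,k_i.$$
So $i^3k_i$ is unbounded, and infinitely many $i$ satisfy $(i+1)^3k_{i+1}\ge\max(1,i^3k_i)$. For these, take $a=a_i$ and $\kappa=k_i$. Part (b) follows from the choice of $a_{i+1}$ and the monotonicity of $k$. □

Fix $\epsilon\in(0,1)$. Below, $i,r,a,\kappa$ are as in Lemma 4.2, with $i$ sufficiently large in terms of $\epsilon$. If $\omega>0$, let $p$ be the second-order Taylor polynomial of $\varphi$ at $\gamma(a)$. If $\omega<0$, let $p=0$. We study $h$ on the plane
$$X(s,y)=2q_a+r^2p+2\epsilon r^2n_a+s\,\xi_a+y .$$

**Lemma 4.3.** *There are $c_1\in(0,1]$, independent of $\epsilon$, and $y_0=c_\epsilon r^2$ with the following property. Put $\varpi(y)=c_1\min(y^{3/4},ry^{1/2})$. If $0<y\le y_0$ and $|s|\le\varpi(y)/2$, then $X(s,y)\in S$ and:*

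*(a). $yG(X(s,y))\le M$.*

*(b). $yG(X(0,y))\le\kappa$ and $yG(X(s,y))\le2\kappa$, provided $y\le\epsilon4^ir^4$.*

*(c). $\nabla^2h(X(s,y))\preceq M_\epsilon\,y^{-1}I$.*

*Proof.* Drop the index $a$ from $\xi,\nu$, and put $Y=q_a+r^2p+\epsilon r^2n_a$. We claim that, for some $\varrho=\varrho(\epsilon)\le1$,
$$Y\ge c\min(\xi^4,r^2\xi^2)\ \text{ on }\Omega\cap\{n_a\le\varrho^2\},\qquad Y\ge\tfrac12\epsilon r^2n_a\ \text{ on }\{n_a\ge\varrho^2\}.$$
The Taylor polynomial of $\varphi$ is $\omega\xi^2+O(|\nu|(1+|\xi|+|\nu|))$. If $\omega<0$, then $\varphi\ge0$ forces $|\nu|\ge c\xi^2$ near $\gamma(a)$, and the claim follows.

If $\omega>0$, choose $\varrho$ so that $p+\epsilon n_a\ge0$ on $\Omega\cap\{n_a\le\varrho^2\}$. On that set, either $|\nu|\ge c\xi^2$ or $p\ge\omega\xi^2/2$, which gives the first bound. The second holds for small $r$, since $q_a+r^2p\ge-Mr^4$ on $E$.

Take $y_0=(\epsilon\varrho r/2)^2$ and $c_1$ small. Then $Y+s\xi+y\in\overline S$ for $0\le y\le y_0$ and $|s|\le\varpi(y)$. Indeed, on the first set this follows from Young's inequality, and on the second from $|s\xi|\le|s|n_a/\varrho$. Directions parallel to $E$ are covered by continuity.

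Since $X(0,y)=Y+q_a+\epsilon r^2n_a+y$, we get $X(0,y)\in S$. Also $X(s,y)-\frac12X(0,y)\in\overline S$ for $|s|\le\varpi(y)/2$. So $X(s,y)\in S$ and, by (1), $G(X(s,y))\le2G(X(0,y))$.

If $r\le R\le1$ and $y\le\epsilon r^2R^2$, then $X(0,y)-yR^{-4}P(a,R)\in\overline S$. Thus $yG(X(0,y))\le k(a,R)$. The choices $R=1$ and $R=2^ir$ give (a) and (b). Finally, $X(s,y)$ stays in $\overline S$ after subtraction of $c_\epsilon y$ times the identity form, and (1) gives (c). □

Put $\Lambda(y)=\max(0,\frac14-|y-\frac32|)$ and
$$\Phi(s)=\frac{r^4}\kappa\int\Lambda(y)\,G\big(X(r^3s,r^4y)\big)\,dy.$$
The next proof is an iteration of the type introduced by Campanato [7].

**Lemma 4.4.** *For $|s|\le c_1/4$ we have $|\Phi''(s)|\le M$, where $M$ is independent of $\epsilon$.*

*Proof.* Let $\mathcal H(s,y)=h(X(s,y))$ and $B_t=[-\varpi(t)/2,\varpi(t)/2]\times[t,2t]$, for $2t\le y_0$. Let $t\,e(t)$ be the uniform distance on $B_t$ from $\mathcal H$ to the polynomials of degree at most two. We claim that, for $\vartheta\le1/4$,
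$$e(\vartheta t)\le M_0\vartheta^{1/2}e(t)+M_\vartheta\sup_{y\le2t}\,y\mathcal H_{yy}.\tag{7}$$
Here $M_0$ is absolute, and the supremum is over the region of Lemma 4.3.

Divide $\mathcal H$ by $t$ and rescale $B_t$ to $[-1,1]\times[1,2]$. Then $B_{\vartheta t}$ lies in $[-\vartheta^{1/2},\vartheta^{1/2}]\times[\vartheta,2\vartheta]$. Interpolate $\mathcal H$ affinely in $y$ at the heights $5/4$ and $7/4$. On $B_{\vartheta t}$, the interpolation error is bounded by a multiple of the last term of (7).

Apply Lemma 2.3 to $\mathcal H$ minus its best quadratic approximation. It shows that the interpolant is a quadratic polynomial plus $f_0(s)+yf_1(s)$, where $f_0,f_1$ have $C^{2,1}$ norms $O(e(t))$ on $[-\frac12,\frac12]$. So the interpolant is quadratic up to $O(e(t)(|s|^3+ys^2))$, which is $O(e(t)\vartheta^{3/2})$ on $B_{\vartheta t}$. This proves (7).

Fix $\vartheta$ with $M_0\vartheta^{1/2}\le1/2$, and iterate (7) downwards along the heights $t=\vartheta^{-j}r^4\le y_0/2$. At the largest height, $B_t$ has diameter at most $M_\epsilon t$, so $e(t)\le M_\epsilon$ by Lemma 4.3(c). By Lemma 4.3(a), a bound of this kind persists. During the last $ci$ steps, Lemma 4.3(b) applies. Hence
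$$e(r^4)\le M_\epsilon2^{-ci}+M\kappa\le2M\kappa$$
for large $i$, because $\kappa\ge(i+1)^{-3}$. Finally,
$$\kappa r^4\,\Phi(s)=\mathcal H(r^3s,\tfrac54r^4)-2\mathcal H(r^3s,\tfrac32r^4)+\mathcal H(r^3s,\tfrac74r^4).$$
A quadratic polynomial contributes only a constant to the right side. Lemma 2.3 on $B_{r^4}$ gives the result. □

**Theorem 4.5.** *If $\Omega$ has a curved arc, no $h\in C^2(S_\Omega)$ satisfies both $J_2$ and $J_3$.*

*Proof.* Assume (A) and (B). By Lemma 4.3(b),
$$\Phi(0)\le\int\Lambda(y)\,y^{-1}dy.\tag{8}$$
Fix a small $s\ne0$. Let $1\le y\le2$, $V=X(r^3s,r^4y)$, and $b=a+\beta r$ with $|\beta|\le1$. Since $\varphi\circ\gamma=0$, we have $p(\gamma(b))=O(r^3)$. Hence
$$r^{-4}V(\gamma(b))\le y+s\beta+M\beta^4+2\epsilon+O(r).$$
Choose $\beta=-\mathrm{sign}(s)(|s|/2M)^{1/3}$, so that $s\beta+M\beta^4=-3c_2|s|^{4/3}$ with $c_2>0$ independent of $s$. Choose $\epsilon=c_2|s|^{4/3}/3$. For large $i$, the number $\ell=V(\gamma(b))+\epsilon r^4$ satisfies
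$$\epsilon r^4\le\ell\le r^4(y-c_2|s|^{4/3}).$$

On $E$ we have $|V|\le MP(a,r)$, and so $|V|\le MP(b,r)$ by (6). Thus $r^{-4}V$ has bounded coefficients in the variables $(\xi_b/r,\nu_b/r^2)$, and
$$V\le\ell+M_\epsilon(q_b+r^2\xi_b^2).$$
Put $R^4=\lambda\ell$, so that $R^2\ge\sqrt{\lambda\epsilon}\,r^2$. For a small $\lambda=\lambda(\epsilon)$ we get $\lambda V\le P(b,R)$. By (1) and Lemma 4.2(b), for large $i$,
$$G(V)\ge\lambda G(P(b,R))=k(b,R)/\ell\ge(1-3/i)\kappa/\ell.$$
The same argument applies to $-s$. Therefore
$$\Phi(\pm s)\ge(1-3/i)\int\frac{\Lambda(y)\,dy}{y-c_2|s|^{4/3}}.$$
With (8) and Lemma 4.4, this gives
$$c|s|^{4/3}-O(1/i)\le\Phi(s)+\Phi(-s)-2\Phi(0)\le Ms^2,$$
where $c,M$ do not depend on $s$. Letting $i\to\infty$ and then $s\to0$ gives a contradiction. □

## 5. Classification

**Theorem 5.1.** *Let $\Omega=-\Omega\subset\mathbb R^n$ be a closed semialgebraic cone. The following are equivalent:*

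*(1). $S_\Omega$ is the interior of the domain of a Legendre function, of class $C^2$ on $S_\Omega$, whose Bregman distance is jointly convex.*

*(2). $S_\Omega$ has a strongly convex entropy, of class $C^\infty$ on $S_\Omega$, with surjective gradient.*

*(3). $\Omega$ is a finite union of polyhedral cones.*

*Proof.* Theorem 3.7 gives (3) ⇒ (2), and (2) ⇒ (1) is clear. Assume (1). By Theorem 4.5, $\Omega$ has no curved arc.

Suppose that, near a nonzero point, $\Omega$ is either a smooth submanifold $\mathcal M$, or one side of a smooth hypersurface $\mathcal M$ of a linear subspace. We show that the second fundamental form $\mathrm{II}$ of $\mathcal M$ vanishes at that point. Let $E$ pass through the point, orthogonally to it. The radial direction is in the kernel of $\mathrm{II}$. So if $\mathrm{II}\ne0$, there is a short curve $\gamma$ in $\mathcal M\cap E$ with $\mathrm{II}(\gamma',\gamma')\ne0$. Take $\varphi$ vanishing on $\mathcal M$, nonnegative on $\Omega$ nearby, with $\langle\nabla\varphi,\mathrm{II}(\gamma',\gamma')\rangle\ne0$. Then $\nabla^2\varphi[\gamma',\gamma']=-\langle\nabla\varphi,\gamma''\rangle\ne0$, so $\gamma$ is a curved arc, which is impossible.

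Stratify $\Omega\setminus\{0\}$ into finitely many connected Nash manifolds [4, Chapter 9]. The strata that are open in $\Omega$ have a dense union. Each is flat, hence open in a linear subspace $\Pi$. For each of these finitely many subspaces, let $O_\Pi$ be the set of points near which $\Omega$ coincides with $\Pi$. Then $\Omega=\{0\}\cup\bigcup\overline{O_\Pi}$. We prove by descending induction on $\dim\Pi$ that $\overline{O_\Pi}$ is a finite union of polyhedral cones.

For $\Pi'\ne\Pi$, the set $\overline{O_\Pi}\cap\overline{O_{\Pi'}}$ lies in finitely many hyperplanes of $\Pi$. This is clear if $\Pi'\not\supset\Pi$. Otherwise it holds because $\overline{O_{\Pi'}}\cap\Pi$ is a finite union of polyhedral cones disjoint from $O_\Pi$. Near any point of $\overline{O_\Pi}$ outside these hyperplanes, $\Omega=\overline{O_\Pi}$.

Stratify the part of the boundary of $\overline{O_\Pi}$ in $\Pi$ that lies outside these hyperplanes. Along each stratum of codimension one, $\Omega$ occupies exactly one side, so the stratum is flat. The whole boundary thus lies in finitely many linear hyperplanes and a closed semialgebraic set of codimension at least two. The latter disconnects no chamber of the hyperplane arrangement. So $\overline{O_\Pi}$ is a union of closed chambers. □

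We say that a closed convex set has an entropy when its interior has one.

**Corollary 5.2.**

*(a). The copositive cone of every order has an entropy. So does $\{x:L(x)\text{ is copositive}\}$, if $L$ is affine and some $L(x)$ is strictly copositive.*

*(b). Let $d\ge2$, and let $\Omega$ be a closed semialgebraic cone. The cone of forms of degree $2d$ nonnegative on $\Omega$ has an entropy if and only if $\Omega$ lies in finitely many lines.*

*(c). For $n,d\ge2$, the cone of sums of squares of degree $2d$ in $n$ variables has no entropy.*

*(d). For $m,n\ge2$, the cone of positive linear maps from $\mathbb H_m$ to $\mathbb H_n$ has no entropy.*

*Proof.* (a). Take $\Omega=\mathbb R^n_+\cup(-\mathbb R^n_+)$.

(b). Substituting $v^{\otimes d}$ maps the quadratic forms on symmetric tensors onto the forms of degree $2d$. So we apply Theorem 5.1 to $\{\pm v^{\otimes d}:v\in\Omega\}$. This cone contains no two-dimensional convex cone.

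(c). For a binary form $f$ of degree $2d$, consider
$$f(x_1,x_2)+(x_3^2+\dots+x_n^2)|x|^{2d-2}.$$
If $f$ is positive, it is interior to the binary sums of squares and has a positive definite Gram matrix. Then so does this form. If $f$ is not positive, neither is this form. So the positive binary forms are an affine section of the interior, and (b) applies.

(d). Positive maps correspond to Hermitian forms that are nonnegative on product vectors. The section of the interior by $\mathrm{Sym}_m\otimes\mathrm{Sym}_n$ is the cone of positive real biquadratic forms. As in (b), apply Theorem 5.1 to $\{a\otimes b:a\in\mathbb R^m,b\in\mathbb R^n\}$. This algebraic cone has dimension $m+n-1$ and contains no subspace of that dimension, so it is not a finite union of polyhedral cones. □

## 6. Inexact Entropic Proximal Point Algorithm

The analysis of [13] assumes $\overline{\mathrm{dom}f}\subset S$, bounded iterates and decreasing values. Joint convexity lets us drop these assumptions if each iterate is mixed with a fixed interior point, a device used in [11, 12].

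Let $h$ be a $1$-strongly convex entropy of $S$, and let $\mathcal B\subset S$ be a closed ball with centre $z^0$ and radius $\varrho$. Put $e_k=\sqrt{2\lambda_k\varepsilon_k}$, and consider

$$P(h):\quad\begin{cases}x^k\in\varepsilon_k\text{-Argmin}_{\overline S}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,z^{k-1})\},\\ z^k=(1-\tau_k)x^k+\tau_kz^0,\qquad\tau_k=e_k/(\varrho+e_k).\end{cases}$$

**Theorem 6.1.** *We assume:*

*(1). $\mathrm{dom}f\cap S\ne\emptyset$, and $(P)$ has a solution.*

*(2). $\lambda_k\ge\underline\lambda>0$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$.*

*Then:*

*(a). $\{x^k\}$ is bounded, $f(x^k)\to\min_{\overline S}f$, and every point of $\mathrm{Adh}\{x^k\}$ solves $(P)$.*

*(b). If the solution is unique, or if some solution lies in $S$, then $\{x^k\}$ converges.*

*Proof.* The exact minimizer $y^k$ of the subproblem exists by strong convexity, and it lies in $S$ by $J_3$ and assumption (1). The three-point inequality [8] and the choice of $x^k$ give, for $u\in\overline S\cap\mathrm{dom}f$,
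$$\lambda_kf(x^k)+D_h(x^k,z^{k-1})+D_h(u,y^k)\le\lambda_kf(u)+D_h(u,z^{k-1})+\lambda_k\varepsilon_k.$$
Taking $u=x^k$ yields $\|x^k-y^k\|\le e_k$. So $z^k=(1-\tau_k)y^k+\tau_kv^k$ with $v^k\in\mathcal B$, and $z^k\in S$. The convexity of $D_h(u,\cdot)$ gives
$$\lambda_k(f(x^k)-f(u))+D_h(u,z^k)\le D_h(u,z^{k-1})+\lambda_k\varepsilon_k+\tau_k\max_{\mathcal B}D_h(u,\cdot).$$
The last two terms are summable. For every solution $u$, therefore, $D_h(u,z^k)$ converges and $\sum\lambda_k(f(x^k)-f(u))<\infty$. Strong convexity bounds $\{z^k\}$, and $x^k-z^k\to0$. This proves (a) and the first case of (b).

Suppose a solution $u$ lies in $S$. For $u'$ near $u$,
$$\langle\nabla h(z^k),u'-u\rangle\le h(u')-h(u)+D_h(u,z^k),$$
so $\{\nabla h(z^k)\}$ is bounded. By $J_3$, a cluster point $x^*$ lies in $S$. The convergent sequence $D_h(x^*,z^k)$ then tends to zero along a subsequence, so its limit is zero. Hence $x^k\to x^*$. □

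## 7. Conclusion

For the cone of quadratic forms nonnegative on a closed semialgebraic cone $\Omega=-\Omega$, the availability of the kernels required in [13] is now decided:

- If $\Omega$ is a finite union of polyhedral cones, a kernel exists. In particular, Theorem 6.1 applies to strictly feasible, solvable copositive programs.
- For every other $\Omega$, no $C^2$ Legendre kernel has a jointly convex Bregman distance.

The construction proves existence and gives no efficient way to evaluate the kernel. We have not treated forms of odd degree, or the dual cones such as the completely positive cone.
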